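# Undecidability of causal invariance for Gaussian data in nonparametric graphical models with latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal invariance principle states that structural equations not targeted by an intervention are the same in all environments. When some parents are unobserved, a basic question is whether given distributions of the observed variables can be generated by a given directed acyclic graph (DAG) under this principle. We study it for exactly known, centred, nonsingular Gaussian distributions, allowing arbitrary measurable equations and unrestricted latent variables. If the induced mixed graph is a multivariate regression chain graph, the question reduces to a semidefinite program. For general DAGs, given as part of the input, no algorithm can answer it. It is undecidable whether a single Gaussian distribution is a marginal of the DAG, even when the induced graph is ancestral. For two Gaussian environments that each fit the DAG, it is undecidable whether the equation of a target can be invariant. The first problem remains undecidable when every latent variable confounds a single edge and the mixed graph determines the model.

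## 1 Introduction

A causal directed acyclic graph (DAG) describes a population by one structural equation for each variable. An intervention replaces some equations and leaves the others in place. Peters et al. (2016) used this invariance to search for the parents of a target from data collected in several environments. Extensions to hidden confounding often rely on linear equations (Rothenhäusler et al., 2019).

Borriero et al. (2026) propose to avoid assumptions on the latent structure by working with the distribution of the observed variables and the mixed graph induced on them. They treat a multivariate Gaussian target under several latent configurations, and ask when invariance can be tested for all the observed variables. Behind this lies a question that involves no sampling error: given a DAG with latent nodes and a Gaussian distribution for each environment, is there a causal model with the required invariances that generates them? With one environment this is the *causal compatibility problem*.

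For observed variables with finitely many values, compatibility is decidable, because a bounded number of latent states suffices (Rosset et al., 2018; Zhang et al., 2022). There is also a complete hierarchy of constraints (Navascués and Wolfe, 2020); see Sachs et al. (2026) for recent work on deriving constraints explicitly. For linear equations with scalar latent nodes, as in Sturma and Drton (2025), compatibility is decidable by quantifier elimination (Tarski, 1951). Much less is known for continuous variables and unrestricted equations. Kela et al. (2020) give necessary semidefinite conditions on the covariance matrix, and Gunsilius (2021) shows that the instrumental model loses its testable implications when the treatment is continuous. Since a Gaussian distribution has finitely many parameters, one might still expect a computable criterion.

In this paper, we prove that no such criterion exists for general DAGs. Section 3 treats a feasible case, that of regression chain graphs, where invariance of any collection of equations is decided by a semidefinite program. Section 4 contains the main results. Compatibility of a nonsingular Gaussian distribution with a DAG is undecidable, even when the induced graph is ancestral (Theorem 1). So is invariance across two environments that are each compatible, whether it is required of one target or of all but two variables (Theorem 2). Section 5 shows that compatibility, and invariance of all but two equations, remain undecidable when only the mixed graph is given (Theorem 3). The results concern exact equality of distributions and measurable equations, and the graph is part of the input. To our knowledge, they are the first undecidability results for the compatibility of a fully specified distribution with a classical causal DAG. A quantum counterpart is due to Fu et al. (2021).

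The closest earlier results are those of Li (2023) and Kühne and Yashfe (2022), who proved that implication between conditional independence statements is undecidable. From Kühne and Yashfe we take the idea of representing a group by measure-preserving maps obtained from functional dependences. In their setting the joint distribution is unknown, and independence may be prescribed for any subsets of variables. Here the observed distribution is fully prescribed and Gaussian, so it cannot display a group law. The main step is to place the group in the latent part of the model and to certify, from the observed part, the independences it needs. We also use one-time pads, which appear in hidden variable DAGs in Evans (2021), and the equality case of a covariance inequality of Kela et al. (2020). All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Causal model with latent variables

Let $\mathcal D$ be a DAG with observed nodes $V$ and latent nodes $L$. We take the latent nodes to be source nodes. When latent state spaces are unrestricted, latent transition nodes can be reduced to this case without changing the set of observed distributions (Evans, 2016). Write $PA_j$ and $L_j$ for the observed and latent parents of $j$. A *structural causal model* on $\mathcal D$ is a system

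$$X_j=f_j(X_{PA_j},H_{L_j},\delta_j),\qquad j\in V, \tag{1}$$

where the $f_j$ are real Borel functions and the exogenous variables $H_\ell,\delta_j$ are independent and uniform on $[0,1]$. Every distribution on a standard Borel space is a measurable image of the uniform one. Hence uniformity is no restriction, and we use other distributions when convenient. A distribution is *compatible* with $\mathcal D$ if it is the distribution of $X_V$ in some model (1).

The induced mixed graph (Richardson, 2003) keeps the directed edges among observed nodes and has $i\leftrightarrow j$ when $i$ and $j$ share a latent parent. Its *districts* are the connected components of its bi-directed part. It is *ancestral* if no bi-directed edge joins a node to one of its ancestors. In that case $(H_{L_j},\delta_j)$ is independent of $X_{PA_j}$ for every $j$.

### 2.2 Invariance condition for the observed variables

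Let $\mathcal E$ be a finite set of environments. As in Borriero et al. (2026), interventions do not act on latent variables.

**Definition 1.** A *design* $\Pi$ assigns to each $j\in V$ a partition $\Pi_j$ of $\mathcal E$. Distributions $(P^e)_{e\in\mathcal E}$ are *compatible with $(\mathcal D,\Pi)$* if each $P^e$ is generated by a model $(f^e_j)_{j\in V}$ on $\mathcal D$, and $f_j^e=f_j^{e'}$ whenever $e,e'$ lie in the same block of $\Pi_j$. The equation of $j$ is *invariant* if $\Pi_j$ has one block.

Invariance of a single target is the design with one block for the target and singleton blocks for all other variables. Below, $P^e=N(0,\Sigma^e)$ with $\Sigma^e$ positive definite, and algorithms receive $\Sigma^e$ as a rational matrix.

## 3 Structural causal models with recursive districts

Suppose that the districts can be ordered so that the observed parents of every node lie in earlier districts. The induced graph is then a multivariate regression chain graph (Cox and Wermuth, 1993). The graph in Figure 2(b) of Borriero et al. (2026) is of this type.

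Let column $j$ of $B^e$ hold the coefficients of the regression of $X_j$ on all earlier districts in environment $e$, and let $\Omega^e$ be the covariance matrix of the residuals. Index the distinct equations by $\mathcal J=\{(j,\kappa):j\in V,\ \kappa\in\Pi_j\}$, and write $j[e]$ for the pair $(j,\kappa)$ with $e\in\kappa$. The following result extends the covariance decomposition of Kela et al. (2020) to several environments.

**Proposition 1.** *Suppose the districts are ordered as above. Then $(N(0,\Sigma^e))_{e\in\mathcal E}$ is compatible with $(\mathcal D,\Pi)$ if and only if:*

*(i) for each $j$, column $j$ of $B^e$ vanishes outside $PA_j$ and is constant on the blocks of $\Pi_j$;*

*(ii) there are a nonnegative diagonal matrix $\Delta$ and positive semidefinite matrices $\Psi_\ell$, $\ell\in L$, all indexed by $\mathcal J$, such that row $(j,\kappa)$ of $\Psi_\ell$ vanishes unless $\ell\in L_j$, and*

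$$\Omega^e_{ij}=\Big(\Delta+\sum_{\ell}\Psi_\ell\Big)_{i[e],\,j[e]}\qquad\text{for all }i,j,e .$$

Condition (ii) is a semidefinite feasibility problem of polynomial size, and is therefore decidable.

As an example, consider $X_1\leftarrow H_1\rightarrow Y\leftarrow H_2\rightarrow X_2$ with unit variances. In environment $e\in\{1,2\}$, let $Y$ have correlation $\rho$ with $X_e$, where $|\rho|<1$, and let the other correlations vanish. Each environment is compatible with the DAG, and $Y$ has the same distribution in both. If the equation of $Y$ is invariant, however, each of $\Psi_1,\Psi_2$ must contribute at least $\rho^2$ to its variance. Invariance of $Y$ is thus possible exactly when $\rho^2\le 1/2$. The full set of observed variables can refute invariance of a target whose own residual distribution is stable.

## 4 Structural causal models with ancestral induced graphs

### 4.1 A DAG associated with a simplicial complex

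We now allow directed edges inside a district. A *marked complex* is a finite connected simplicial complex $\mathcal K$ of dimension at most two, on vertices $1,\dots,n$, that contains the edges $\{1,2\},\{2,3\},\{1,3\}$. Let $\Gamma$ be its fundamental group, and let $\gamma\in\Gamma$ be the class of the closed path $3,1,2,3$. We start from a standard consequence of the Novikov–Boone theorem.

**Proposition 2.** *No algorithm distinguishes marked complexes with $\gamma=1$ from marked complexes in which $\gamma$ has infinite order.*

Given $\mathcal K$, add a vertex $0$ that is adjacent to $3$ only. A *check* is one of the following triples $c=(a,T,S)$:

- a *vertex check* $(a,\emptyset,\{a\})$, for $a=0,\dots,n$;
- a *face check* $(a,\{b\},S)$, where $S$ is an edge or triangle of $\mathcal K$ and $a,b$ are distinct vertices of $S$;
- $c_1=(0,\{3\},\{0,3\})$ or $c_2=(0,\{1,2\},\{2,3\})$.

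Let $\mathcal C$ be the set of checks. Introduce latent variables $H_a$ and $M_a$ for each vertex $a=0,\dots,n$. Each check $c$ has a latent *key* $K_c$. The key of the vertex check at $a$ is $H_a$ itself, and the keys of the other checks are new latent variables. The DAG $\mathcal D_0$ has the following observed nodes.

| Observed node | Parents |
|---|---|
| $X_a$, for $a=0,\dots,n$ | $M_a$; the $H_b$ with $b$ adjacent to $a$; the keys of all checks with first entry $a$ |
| $W_c$, for $c=(a,T,S)\in\mathcal C$ | all the latent variables above, except $K_c$ and the $H_s$ with $s\in S$ |

**Definition 2.** In a model on $\mathcal D_0$, the check $c=(a,T,S)$ *holds* if $X_a$ is almost surely a Borel function of $(X_T,W_c,K_c)$. The model is *admissible* if all the $X_a$ and $W_c$ are independent standard normal variables and all vertex and face checks hold.

**Proposition 3.** *For every marked complex and each $i\in\{1,2\}$, there is an admissible model in which $c_i$ holds. If $\gamma$ has infinite order, there is an admissible model in which $c_1$ and $c_2$ both hold.*

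Let $\omega$ collect the latent variables and errors of $\mathcal D_0$, and let $\omega_{-S}$ be $\omega$ without the $H_s$, $s\in S$. We abbreviate $\omega_{-\{2,3\}}$ to $\omega_{-23}$, and similarly for other sets.

**Proposition 4.** *Consider an admissible model.*

*(i) If $c_1$ holds, then $X_0$ is independent of $\omega_{-3}$.*

*(ii) If $c_2$ holds and $\gamma=1$, then $X_0$ is almost surely a function of $\omega_{-3}$.*

A standard normal variable cannot satisfy both conclusions. Intuitively, a vertex check turns the observable independence of $X_a$ and $W_a$ into the independence of $X_a$ and $\omega_{-a}$. The face checks then make neighbouring variables measure-preserving transformations of one another, and these transformations represent $\Gamma$. Check $c_1$ forces $X_0$ to depend on $H_3$. Check $c_2$ can recover this dependence from $X_1$ and $X_2$ only if the marked loop acts nontrivially.

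### 4.2 Gaussian observed variables

A check could be enforced by an observed copy of $X_a$, but the covariance matrix would then be singular. We use a triangle of noise variables instead. For each check $c=(a,T,S)$, add latent nodes $U_{c1},U_{c2},U_{c3}$ and three observed nodes.

| Observed node | Parents |
|---|---|
| $Z_{c1}$ | $U_{c2},\ U_{c3},\ K_c,\ W_c$ and the $X_b$ with $b\in T$ |
| $Z_{c2}$ | $U_{c1},\ U_{c3}$ |
| $Z_{c3}$ | $U_{c1},\ U_{c2}$ |

Call the resulting DAG $\mathcal D_{\mathcal K}$. Directed paths among its observed nodes have length at most one, and $K_c$ is not a parent of $W_c$ or of any $X_b$ with $b\in T$. Hence the induced mixed graph is ancestral.

For $C\subseteq\mathcal C$, let $\Sigma_C$ be the covariance matrix of the following Gaussian vector. The $X_a$ and $W_c$ are independent standard normal, and for $c=(a,T,S)$,

$$\begin{pmatrix}Z_{c1}\\ Z_{c2}\\ Z_{c3}\end{pmatrix}=\begin{pmatrix}\mathbb 1\{c\in C\}\,X_a\\0\\0\end{pmatrix}+\varepsilon_c,\qquad \varepsilon_c\sim N\left(0,\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}\right), \tag{2}$$

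with the $\varepsilon_c$ independent of each other and of $(X,W)$. The matrix $\Sigma_C$ is positive definite and has entries in $\{0,1,2,3\}$.

**Proposition 5.** *A model on $\mathcal D_0$ extends to a model on $\mathcal D_{\mathcal K}$ generating $N(0,\Sigma_C)$ if and only if the $X_a$ and $W_c$ are independent standard normal and all checks in $C$ hold. For a fixed model on $\mathcal D_0$, the extensions can be chosen so that the equations of $Z_{c2},Z_{c3}$ do not depend on $C$, and that of $Z_{c1}$ depends only on whether $c\in C$.*

Combining these propositions gives the main results.

**Theorem 1.** *No algorithm decides, given a DAG $\mathcal D$ with latent nodes and a positive definite matrix $\Sigma$, whether $N(0,\Sigma)$ is compatible with $\mathcal D$. This holds even if the induced mixed graph is ancestral, its directed paths have length at most one, and $\Sigma$ has entries in $\{0,1,2,3\}$.*

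For instance, if $\mathcal K$ is the boundary of a triangle, then $\gamma$ generates $\Gamma\cong\mathbb Z$ and $N(0,\Sigma_{\mathcal C})$ is compatible with $\mathcal D_{\mathcal K}$. For the filled triangle, the corresponding distribution and DAG are incompatible.

The next theorem shows that invariance is undecidable even when the DAG is known to fit each environment.

**Theorem 2.** *Consider inputs consisting of a DAG $\mathcal D$ with ancestral induced graph, an observed target $Y$, two other observed variables $Z,Z'$ without children, and positive definite integer matrices $\Sigma^1,\Sigma^2$ such that each $N(0,\Sigma^e)$ is compatible with $\mathcal D$. No algorithm distinguishes the following two cases:*

*(a) the two distributions can be generated with all equations invariant except those of $Z$ and $Z'$;*

*(b) they cannot be generated with the equation of $Y$ invariant, even if the equations of all other observed variables may change.*

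Thus invariance is undecidable both for one target and for the set of all variables not intervened on. In our construction $Y$ has no observed parents and is standard normal in both environments. The weak invariance condition of Borriero et al. (2026), which compares only the residual distributions of the target, therefore holds in both cases.

Parent identification is affected in the same way.

**Corollary 1.** *No algorithm decides, given a DAG with latent nodes, an edge between observed nodes and a nonsingular Gaussian distribution compatible with the DAG, whether the distribution remains compatible after that edge is deleted.*

## 5 Structural causal models with pairwise hidden confounders

The latent nodes of $\mathcal D_{\mathcal K}$ have many children, and the mixed graph does not record their child sets. One might therefore hope that the problem becomes decidable when the mixed graph is the only input.

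Given a DAG $\mathcal D$ in which every latent node has a child, form $\mathcal D^*$ by replacing each latent node $\ell$ with an observed node $O_\ell$. For every child $j$ of $\ell$, draw $O_\ell\rightarrow j$ and add a latent confounder $Q_{\ell j}$ with children $O_\ell$ and $j$. Extend a design $\Pi$ to $\Pi^*$ by declaring the equations of the $O_\ell$ invariant.

**Proposition 6.** *The distributions $(P^e)$ are compatible with $(\mathcal D,\Pi)$ if and only if the distributions $(P^e\otimes N(0,I_{|L|}))$ are compatible with $(\mathcal D^*,\Pi^*)$.*

The bi-directed part of the graph induced by $\mathcal D^*$ is bipartite. In any DAG inducing this graph, each latent node therefore has at most two children. Latent nodes with the same two children can be merged, and those with one child can be absorbed into its error. Hence all DAGs inducing this mixed graph have the same compatible distributions, for every design.

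**Theorem 3.** *Consider acyclic directed mixed graphs whose bi-directed part is bipartite and in which every bi-directed edge is parallel to a directed edge. Given such a graph, the following problems are undecidable:*

*(i) whether a given nonsingular Gaussian distribution is compatible with a DAG inducing it;*

*(ii) whether two given nonsingular Gaussian distributions, each compatible with such a DAG, can be generated with all equations invariant except those of two specified childless variables.*

## 6 Conclusion

Whether causal invariance can be decided for the full set of observed variables depends on the latent configuration. For Gaussian data and regression chain graphs, linear equations with vector-valued latent variables suffice, and a semidefinite program gives the answer. Once directed edges are allowed inside districts, there is no general algorithm, even for ancestral graphs or for confounders of single edges.

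The negative results have a definite scope. The equations we construct are discontinuous, and the hard covariance matrices attain a covariance inequality with equality. We prove nothing about smooth equations or approximate compatibility. We also do not treat models whose dependent errors need not arise from independent latent variables. It remains open whether the problem is undecidable for one fixed DAG.

## Appendix: Proofs of the results in Sections 3, 4 and 5

We repeatedly use the following consequence of Fubini's theorem.

**(F)** If $R$ and $R'$ are independent and a measurable identity in $(R,R')$ holds almost surely, then it holds almost surely with $R'$ replaced by a suitable constant.

We also use the edge-path description of the fundamental group (Rotman, 1995, Chapter 11). Two edge paths with the same endpoints are homotopic if and only if they are related by finitely many replacements $(a,b,a)\leftrightarrow(a)$, for an edge $\{a,b\}$, and $(a,b,d)\leftrightarrow(a,d)$, for a triangle $\{a,b,d\}$.

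### Proof of Proposition 1

Assume (i) and (ii). Take independent $H_\ell\sim N(0,\Psi_\ell)$ and standard normal $\delta_j$. In environment $e$, set

$$X_j=\sum_{i\in PA_j}B^e_{ij}X_i+\sum_{\ell\in L_j}(H_\ell)_{j[e]}+\Delta_{j[e],j[e]}^{1/2}\,\delta_j .$$

These equations respect the design. Their errors have covariance $\Omega^e$, so they generate $N(0,\Sigma^e)$.

Conversely, take compatible models. The exogenous variables entering a district $D$ are independent of the variables in earlier districts. The latter have a positive density. Hence, for Lebesgue-almost every $x$, the vector $(f^e_j(x_{PA_j},H_{L_j},\delta_j))_{j\in D}$ has distribution $N(((B^e)^Tx)_D,\Omega^e_{DD})$. The mean of its $j$th coordinate depends only on $x_{PA_j}$ and $j[e]$, which gives (i).

Fix one $x$ for which this holds for all districts and environments. Let $\varepsilon\in\mathbb R^{\mathcal J}$ be the vector of all distinct equations evaluated at $x$ and centred. List the exogenous variables as $R_1,\dots,R_N$ and put

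$$d_k=\mathbb E[\varepsilon\mid R_1,\dots,R_k]-\mathbb E[\varepsilon\mid R_1,\dots,R_{k-1}].$$

Then $\mathrm{Cov}(\varepsilon)=\sum_k\mathrm{Cov}(d_k)$. By independence, a coordinate of $d_k$ vanishes if that coordinate of $\varepsilon$ does not involve $R_k$. Let $\Psi_\ell$ be the term for $R_k=H_\ell$, and let $\Delta$ be the diagonal part of the sum of the terms for the errors. The discarded entries join two different equations of the same variable, so they do not occur in (ii). ∎

### Proof of Proposition 2

There is a finitely presented group $G$ for which no algorithm decides whether a word $u$ represents the identity (Novikov, 1955; Boone, 1959). In the free product $G*\langle t\rangle$, with $t$ of infinite order, the element $utu^{-1}t^{-1}$ is trivial if $u=1$. Otherwise it is cyclically reduced of length four, and so has infinite order.

Every finitely presented group is the fundamental group of a finite connected simplicial complex of dimension at most two. Fix such a complex for $G*\langle t\rangle$, and fix closed edge paths at a base vertex representing the generators. From $u$ we compute a closed edge path $v_0,\dots,v_N=v_0$ representing $utu^{-1}t^{-1}$, with $v_i\ne v_{i+1}$. The path for $t$ is used twice, so $N\ge6$.

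Add vertices $z_0,\dots,z_{N-1}$ and the following triangles, with their edges:

$$\{v_i,v_{i+1},z_i\},\ \ \{v_{i+1},z_i,z_{i+1}\}\quad(i \bmod N),\qquad \{z_0,z_i,z_{i+1}\}\quad(1\le i\le N-3).$$

This attaches an annulus to the path along one boundary circle, which does not change the fundamental group. The other boundary circle has vertices $z_0,z_{N-2},z_{N-1}$ and is freely homotopic to the path. Label these vertices $1,2,3$. Then $\gamma=1$ if $u=1$, and $\gamma$ has infinite order otherwise. ∎

### Proof of Proposition 3

Let $J$ be a countably infinite set, and let $A=\{0,1\}^J$ with coordinatewise addition modulo 2 and the uniform product measure. Read an element of $A$ as a binary expansion and apply the normal quantile function. This gives a Borel map $\phi:A\to\mathbb R$ that sends the uniform measure to $N(0,1)$ and has a Borel inverse outside null sets. Let all latent variables be independent and uniform on $A$.

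*Step 1: a general construction.* Let $F_{ab}:A\to A$ be continuous additive maps with $F_{aa}=I$, and with $F_{ab}=0$ for distinct non-adjacent vertices. Let $C$ be a set of checks containing all vertex checks. Suppose that for every other $c=(a,T,S)\in C$ there are continuous additive maps $\alpha_{cb}$, $b\in T$, with

$$F_{as}=\sum_{b\in T}\alpha_{cb}F_{bs}\qquad\text{for all }s\in S. \tag{3}$$

Define

$$x_a=M_a+\sum_{b\ne a}F_{ab}H_b+\sum_{c\in\mathcal C\text{ with first entry }a}K_c,$$

$$w_c=x_a+\sum_{b\in T}\alpha_{cb}x_b+K_c\qquad\text{for }c=(a,T,S)\in C. \tag{4}$$

The last sum in $x_a$ contains $H_a$, so the coefficient of $H_s$ in $x_a$ is $F_{as}$ for every $s$. In $w_c$ the key $K_c$ cancels, because it occurs once in $x_a$ and in no $x_b$ with $b\in T$. The variables $H_s$, $s\in S$, also cancel. For a vertex check this is the cancellation of the key, and for the other checks it follows from (3).

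Set $X_a=\phi(x_a)$ and $W_c=\phi(w_c)$ for $c\in C$. For $c\notin C$, let $W_c$ be a standard normal function of its own error. By the cancellations, this is a model on $\mathcal D_0$.

Given all keys, which include all the $H_a$, the vector $x$ is a translate of the uniform vector $M$. Hence the $x_a$ and the keys are independent and uniform. Given $x$, the vector $(w_c)_{c\in C}$ is a translate of $(K_c)_{c\in C}$. Therefore all $X_a$ and $W_c$ are independent standard normal. Solving (4) for $x_a$ shows that every check in $C$ holds.

*Step 2: one special check.* Put $F_{ab}=I$ on all edges of $\mathcal K$. The face checks satisfy (3) with $\alpha_{cb}=I$. For $c_1$, take $F_{03}=F_{30}=I$ and $\alpha_{c_13}=I$. For $c_2$, take instead $F_{03}=F_{30}=0$ and $\alpha_{c_21}=\alpha_{c_22}=0$. This proves the first assertion.

*Step 3: both special checks.* Let $\gamma$ have infinite order. Take $J=\Gamma$, and let $\Gamma$ act on $A$ by $(\tau_gx)(h)=x(g^{-1}h)$. Fix a spanning tree of $\mathcal K$ rooted at $3$. For an edge $\{a,b\}$, let $\gamma_{ab}$ be the class of the loop that follows the tree to $a$, crosses to $b$, and returns along the tree. Put $F_{ab}=\tau_{\gamma_{ab}}$.

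Then $F_{as}=F_{ab}F_{bs}$ whenever $a,b,s$ lie in a common simplex. So the face checks satisfy (3) with $\alpha_{cb}=F_{ab}$. Moreover, $F_{31}F_{12}F_{23}=\tau_\gamma$.

Put $F_{03}=I+\tau_\gamma$. This map has a continuous additive right inverse. Indeed, each coset $\langle\gamma\rangle h_0$ is a copy of $\mathbb Z$. Given $y\in A$, set $x(h_0)=0$ at one representative of each coset and solve $x(h)+x(\gamma^{-1}h)=y(h)$ recursively in both directions. Each coordinate of $x$ is then a finite sum of coordinates of $y$. Let $F_{30}$ be this right inverse.

Check $c_1$ satisfies (3) with $\alpha_{c_13}=F_{03}$, since $F_{03}F_{30}=I=F_{00}$ and $F_{33}=I$. For $c_2$, take $\alpha_{c_21}=F_{31}$ and $\alpha_{c_22}=F_{31}F_{12}$. The right-hand side of (3) is then

$$F_{31}F_{12}+F_{31}F_{12}=0=F_{02}\quad(s=2),\qquad F_{31}F_{13}+F_{31}F_{12}F_{23}=I+\tau_\gamma=F_{03}\quad(s=3).$$

Step 1 now applies with $C=\mathcal C$. ∎

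### Proof of Proposition 4

Write $\nu=N(0,1)$, and let $\xi\sim\nu$ be independent of $\omega$.

*Step 1: $X_a$ is independent of $\omega_{-a}$.* By the vertex check, $X_a$ is a function of $(W_a,H_a)$, where $W_a$ denotes the variable $W_c$ of that check. Now $W_a$ is a function of $\omega_{-a}$, and $H_a$ is independent of $\omega_{-a}$. So the conditional distribution of $X_a$ given $\omega_{-a}$ depends only on $W_a$. It therefore equals the conditional distribution given $W_a$, which is $\nu$ by admissibility.

Thus $(X_a,\omega_{-a})$ and $(\xi,\omega_{-a})$ have the same distribution. This gives a substitution rule.

**(S)** An identity involving only $X_a$ and $\omega_{-a}$ holds almost surely if and only if it does so with $\xi$ in place of $X_a$.

*Step 2: measure-preserving maps.* Let $c=(a,\{b\},S)$ be a face check, or $c_1$ if it holds. Both $W_c$ and $K_c$ are functions of $\omega_{-S}$, so

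$$X_a=g^S_{ab}(X_b,\omega_{-S})\quad\text{almost surely} \tag{5}$$

for a Borel function $g^S_{ab}$. Since $a,b\in S$, Step 1 shows that $X_a$ and $X_b$ each have conditional distribution $\nu$ given $\omega_{-S}$. Hence $g^S_{ab}(\cdot,\omega_{-S})$ preserves $\nu$ for almost every $\omega$.

If $c_1$ holds, then $X_0=g^{\{0,3\}}_{03}(X_3,\omega_{-03})$. Given $\omega_{-3}$, the variable $X_3$ has distribution $\nu$ and the map applied to it preserves $\nu$. So $X_0$ has conditional distribution $\nu$, which proves (i).

*Step 3: the maps respect homotopy.* Write $g_{ab}=g_{ab}^{\{a,b\}}$ for the edges of $\mathcal K$, and suppress the argument $\omega$. For an edge $\{a,b\}$ and a triangle $S=\{a,b,d\}$, equation (5) gives the almost sure identities

$$g_{ba}(g_{ab}(X_b))=X_b,\qquad g^S_{ab}(X_b)=g_{ab}(X_b),\qquad g^S_{ab}(g^S_{bd}(X_d))=g^S_{ad}(X_d).$$

The first two involve only $(X_b,\omega_{-b})$, and the third only $(X_d,\omega_{-d})$. By (S), all three hold with $\xi$ as the argument.

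Composition of $\nu$-preserving maps is well defined modulo $\nu$-null sets, and there are finitely many identities. Hence, for almost every $\omega$,

$$g_{ba}\circ g_{ab}=\mathrm{id},\qquad g_{ab}\circ g_{bd}=g_{ad}\qquad\nu\text{-almost everywhere},$$

simultaneously for all edges and triangles. For such $\omega$, the composition of the maps along an edge path depends only on its homotopy class with fixed endpoints.

*Step 4: proof of (ii).* If $\gamma=1$, the paths $1,2$ and $1,3,2$ are homotopic. Therefore

$$g_{12}(\xi,\omega_{-12})=g_{13}\big(g_{32}(\xi,\omega_{-23}),\,\omega_{-13}\big)\quad\text{almost surely}.$$

The left-hand side does not involve $H_2$, and the right-hand side does not involve $H_3$. Replace $H_2$ by a constant using (F). This gives $g_{12}(\xi,\omega_{-12})=h(\xi,\omega_{-23})$ almost surely, for a Borel function $h$. This identity involves only $(\xi,\omega_{-2})$, so (S) and (5) yield

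$$X_1=h(X_2,\omega_{-23})\quad\text{almost surely}.$$

By $c_2$, the variable $X_0$ is a function of $(X_1,X_2,\omega_{-23})$. Thus $X_0=k(X_2,\omega_{-23})$ almost surely, for a Borel function $k$. On the other hand, $X_0$ is a function of $\omega_{-2}$, because $H_2$ is not one of its parents. By Step 1, $X_2$ is independent of $\omega_{-2}$, so (F) lets us replace $X_2$ by a constant. Hence $X_0$ is almost surely a function of $\omega_{-23}$, and in particular of $\omega_{-3}$. ∎

### Proof of Proposition 5

Suppose the conditions hold. Take the $U_{ck}$ standard normal and put $\varepsilon_{cj}=\sum_{k\ne j}U_{ck}$. These errors have the distribution in (2). For $c\in C$, the node $Z_{c1}$ computes $X_a$ from its parents $(X_T,W_c,K_c)$ and adds $\varepsilon_{c1}$. Every other new node outputs its $\varepsilon_{cj}$. This extension has the stated properties.

Conversely, suppose an extension generates $N(0,\Sigma_C)$. Then the $X_a$ and $W_c$ are independent standard normal. Fix $c=(a,T,S)\in C$ and drop it from the subscripts of $Z$ and $U$. Put

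$$\varepsilon_1=Z_1-X_a,\qquad\varepsilon_2=Z_2,\qquad\varepsilon_3=Z_3 .$$

These variables are centred, with variances $2$ and covariances $1$. Each $\varepsilon_j$ is a function of the two $U_k$ with $k\ne j$ and of a further vector $R_j$. Here $R_1$ consists of $\omega$ and the error of $Z_1$, while $R_2,R_3$ are the errors of $Z_2,Z_3$. The six objects $U_k,R_j$ are independent.

Let $u_{jk}=\mathbb E[\varepsilon_j\mid U_k]$ for $k\neq j$, and let $r_j=\varepsilon_j-\sum_{k\ne j}u_{jk}$. The three summands of $\varepsilon_j$ are orthogonal. For $\{i,j,k\}=\{1,2,3\}$, the variables $\varepsilon_i,\varepsilon_j$ are conditionally independent given $U_k$. Hence

$$\mathbb E u_{ik}^2+\mathbb E u_{jk}^2\ \ge\ 2\,\mathbb E[u_{ik}u_{jk}]=2\,\mathrm{Cov}(\varepsilon_i,\varepsilon_j)=2 .$$

Summing over $k$,

$$6=\sum_j\mathrm{Var}(\varepsilon_j)=\sum_j\sum_{k\ne j}\mathbb E u_{jk}^2+\sum_j\mathbb E r_j^2\ \ge\ 6+\sum_j\mathbb E r_j^2 .$$

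So $r_1=0$, that is, $X_a=Z_1-u_{12}-u_{13}$ almost surely. The right-hand side is a function of $(X_T,W_c,K_c)$, of $U_2,U_3$, and of the error of $Z_1$. The last three are jointly independent of $\omega$, so by (F) they can be replaced by constants. Thus $c$ holds. ∎

### Proof of Theorem 1

The pair $(\mathcal D_{\mathcal K},\Sigma_{\mathcal C})$ is computable from $\mathcal K$ and has the stated properties. By Proposition 5, it is compatible if and only if some admissible model satisfies both $c_1$ and $c_2$. Such a model exists if $\gamma$ has infinite order, by Proposition 3. It does not exist if $\gamma=1$, by Proposition 4. An algorithm for compatibility would contradict Proposition 2. ∎

### Proof of Theorem 2

Take $\mathcal D=\mathcal D_{\mathcal K}$, $Y=X_0$, $Z=Z_{c_11}$ and $Z'=Z_{c_21}$. Let $\Sigma^1=\Sigma_{\mathcal C\setminus\{c_2\}}$ and $\Sigma^2=\Sigma_{\mathcal C\setminus\{c_1\}}$. By Propositions 3 and 5, each $N(0,\Sigma^e)$ is compatible with $\mathcal D$, for every $\mathcal K$.

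Suppose $\gamma$ has infinite order. Use in both environments one admissible model satisfying $c_1$ and $c_2$. Its two extensions from Proposition 5 differ only in the equations of $Z$ and $Z'$. This is case (a).

Suppose $\gamma=1$, and that two models generating the distributions share the equation of $X_0$. Realize both with the same $\omega$. Since $X_0$ has no observed parents, it is the same random variable in both. By Propositions 5 and 4, the first model makes it independent of $\omega_{-3}$, and the second makes it a function of $\omega_{-3}$. It is then almost surely constant, a contradiction. This is case (b), and Proposition 2 completes the proof. ∎

### Proof of Corollary 1

Add the edge $X_0\rightarrow Z_{c_21}$ to $\mathcal D_{\mathcal K}$. Take a model on $\mathcal D_{\mathcal K}$ generating $N(0,\Sigma_{\mathcal C\setminus\{c_2\}})$, and add $X_0$ to the equation of the childless node $Z_{c_21}$. The new model generates $N(0,\Sigma_{\mathcal C})$, so this distribution is always compatible with the larger DAG. Its compatibility after deleting the edge is the problem shown undecidable in the proof of Theorem 1. ∎

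### Proof of Proposition 6

Given models on $\mathcal D^*$, let $H_\ell$ consist of the error of $O_\ell$ and all the $Q_{\ell j}$. These vectors are independent. The variable $O_\ell$ is the same function of $H_\ell$ in every environment. Substituting it into the other equations gives models on $\mathcal D$ that respect $\Pi$ and generate the $P^e$.

Conversely, take models on $\mathcal D$, with each $H_\ell$ represented as a uniform element of $A=\{0,1\}^{\mathbb N}$. In $\mathcal D^*$, let $H_\ell$ be the error of $O_\ell$, and let the $Q_{\ell j}$ be uniform on $A$. Let $O_\ell$ encode the tuple $(H_\ell+Q_{\ell j})_j$ as a standard normal variable, by a map $\phi$ as in the proof of Proposition 3. Each child $j$ recovers $H_\ell$ from $(O_\ell,Q_{\ell j})$ and applies its original equation.

Given all the $H_\ell$ and the original errors, the tuples are independent and uniform. So the $O_\ell$ are independent of one another and of $X_V$. These models respect $\Pi^*$ and generate $P^e\otimes N(0,I_{|L|})$. ∎

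### Proof of Theorem 3

Apply Proposition 6 to the instances in the proofs of Theorems 1 and 2. For (ii), use the design in which only $Z$ and $Z'$ may change. The pair of distributions is compatible with this design in case (a) and incompatible in case (b). Compatibility of each environment on its own is preserved, again by Proposition 6. The graph induced by $\mathcal D_{\mathcal K}^*$ has the stated form and, as shown in Section 5, the answers are the same for all DAGs inducing it. ∎
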